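# Prediction rules for exchangeable sequences with a varying base measure

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider an exchangeable sequence in a standard Borel space. Suppose that, given its first $n$ terms, the next term either repeats an old value or is drawn from a diffuse base measure, with probabilities that are arbitrary functions of the past. Hansen and Pitman showed that if the base measure is fixed, the sequence is a species sampling sequence. We allow the base measure to depend on $n$, on the number of species seen, and on their counts censored at any level $d_n$ with $n/2-d_n\to\infty$. We impose the rule only for $n$ in a set $T$. If $2\in T$ and $\sum_{n\in T}1/n=\infty$, then, conditionally on taking at least three distinct values, the sequence is a species sampling sequence with a single base measure. Both conditions on $T$ are necessary, and three cannot be replaced by two.

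*Keywords:* Exchangeable sequence; Prediction rule; Species sampling; Base measure; Müntz–Szász theorem

## 1. Introduction

In the urn scheme of Blackwell and MacQueen (1973), and in its extensions by Pitman (1996), every new value is drawn from the same distribution. This paper asks how far that feature is forced by exchangeability.

Let $(X_n)$ be an infinite exchangeable sequence in a standard Borel space $S$. List its distinct values, or *species*, in order of appearance as $\tilde X_1,\tilde X_2,\dots$. Let $K_n$ be the number of species among $X_1,\dots,X_n$, let $N_{1,n},\dots,N_{K_n,n}$ be their counts, and put $K=\lim_n K_n\le\infty$. Equality of values defines a random partition $\Pi$ of the positive integers, with restriction $\Pi_n$ to $\{1,\dots,n\}$. For a diffuse probability measure $\nu$, call $(X_n)$ a *species sampling sequence with base $\nu$* if, given $\Pi$, the $\tilde X_j$ are i.i.d. with law $\nu$.

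Hansen and Pitman (2000, Theorem 1 and Lemma 5) studied the prediction rule

$$\mathbb P(X_{n+1}\in\cdot\mid X_1,\dots,X_n)=\sum_{j=1}^{K_n}p_{j,n}1(\tilde X_j\in\cdot)+q_n\,\nu(\cdot),\tag{1}$$

in which $\nu$ is diffuse and the weights $p_{j,n},q_n$ are arbitrary non-negative measurable functions of $(X_1,\dots,X_n)$. They proved that if (1) holds for every $n\ge0$, then $(X_n)$ is a species sampling sequence, so the weights are functions of $\Pi_n$.

Rule (1) presupposes that the sample says nothing about where a new value will fall. To relax this, fix positive integers $d_n$ with $n/2-d_n\to\infty$, and define the vector of *censored counts*

$$R_n=\big(\min(N_{j,n},d_n),\ 1\le j\le K_n\big).$$

We consider the rule

$$\mathbb P(X_{n+1}\in\cdot\mid X_1,\dots,X_n)=\sum_{j=1}^{K_n}p_{j,n}1(\tilde X_j\in\cdot)+q_n\,\nu_{n,R_n}(\cdot).\tag{2}$$

The weights are again arbitrary, and the $\nu_{n,r}$ are diffuse probability measures with no assumed relation to one another. For $d_n=1$ the base measure is any function of $(n,K_n)$. For $d_n=\lceil 0.49n\rceil$, the pair $(n,R_n)$ determines all the counts unless two species each make up at least 49% of the sample. Our main result is proved in Section 2.

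**Theorem 1.** *Let $T$ be a set of positive integers such that*

$$2\in T\quad\text{and}\quad\sum_{n\in T}\frac1n=\infty.\tag{3}$$

*Let $(X_n)$ be exchangeable and satisfy* (2) *for each $n\in T$, where $n/2-d_n\to\infty$.*

(i) *If $\mathbb P(K\ge3)>0$, then conditionally on $K\ge3$ the sequence is a species sampling sequence with some base $\nu$. For $n\in T$, $\nu_{n,R_n}=\nu$ almost surely on $\{K_n\ge2,\ q_n>0\}$.*

(ii) *Suppose in addition that one of the following holds:*

- (a) *$K\ge3$ almost surely;*
- (b) *$1\in T$, and for each $n\in T$ the base measure used when $K_n=1$ is the law of $X_1$.*

*Then $(X_n)$ is itself a species sampling sequence, and for $n\in T$ the weights $p_{j,n}$ and $q_n$ are almost surely functions of $\Pi_n$.*

For standard Borel $S$, the Hansen–Pitman theorem is the case of (ii)(b) in which $T$ contains every positive integer and all the $\nu_{n,r}$ are assumed equal. The next result shows that the threshold of three species and the conditions on $T$ are exact.

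**Theorem 2.** *Let $S=[0,1]$, and restrict* (2) *to base measures depending only on $(n,K_n)$.*

(i) *There is an exchangeable sequence with $K\ge2$ almost surely which satisfies* (2) *for all $n\ge1$, and for which $q_1$ is not a function of $\Pi_1$.*

(ii) *If either condition in* (3) *fails, there is an exchangeable sequence satisfying* (2) *for all $n\in T$, with $\mathbb P(K\ge3)>0$, which conditionally on $K\ge3$ is not a species sampling sequence.*

We do not know whether Theorem 1 remains true without censoring. In that generality we prove the following partial result. Theorems 2 and 3 are proved in Section 3.

**Theorem 3.** *Let $(X_n)$ be exchangeable and satisfy* (2) *for all $n\ge2$, with $\nu_{n,R_n}$ replaced by a diffuse measure $\nu_{n,\Pi_n}$ depending arbitrarily on $\Pi_n$. Then there is a single $\nu$ such that, for every $n\ge 2$, $\nu_{n,\Pi_n}=\nu$ almost surely on the event that $q_n>0$ and $\Pi_n$ has at least two singleton classes.*

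Most work on rules of form (1) concerns the weights. Lee et al. (2013) determine which functions of the counts can serve as weights. Zabell (1997) and Bacallado et al. (2017) identify particular priors by restricting these functions. Sariev and Savov (2023) replace the point masses by a kernel, keeping a fixed $\nu$ and deterministic weights. Bassetti and Ladelli (2021) study mixtures of species sampling sequences.

Apart from the Hansen–Pitman theorem, the closest result we know is Theorem 4 of Beraha et al. (2025). It characterizes the feature allocation models in which the law of the new features depends only on the sample size, or only on the sample size and the number of features seen. That hypothesis constrains both the number and the labels of the new features, whereas (2) leaves $q_n$ free.

Theorem 1 makes the structure theory of Pitman (1996) available for rule (2). For a sequence $\boldsymbol n=(n_1,\dots,n_k)$ of positive integers with sum $n$, let $p(\boldsymbol n)$ be the probability that $\Pi_n$ equals a given partition with these class sizes. Let $\boldsymbol n^{j+}$ be $\boldsymbol n$ with $n_j$ increased by one. Pitman's formulas for species sampling sequences, restated as Theorem 2 and Corollary 4 of Hansen and Pitman (2000), give the following.

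**Corollary 4.** *Under the assumptions of Theorem* 1(ii), *rule* (1) *holds for every $n$, with $\nu$ the law of $X_1$. For $n\ge1$ its weights are*

$$p_{j,n}=\frac{p(\boldsymbol N^{j+})}{p(\boldsymbol N)},\qquad q_n=\frac{p(\boldsymbol N,1)}{p(\boldsymbol N)},\qquad \boldsymbol N=(N_{1,n},\dots,N_{K_n,n}).$$

*The directing random measure is distributed as $\sum_jP_j\delta_{Y_j}+(1-\sum_jP_j)\nu$, where $P_j\ge0$, $\sum_jP_j\le1$, and the $Y_j$ are i.i.d. with law $\nu$, independent of $(P_j)$.*

**Example.** *An exceptional second species.* Let $\nu$ be uniform on $[0,1]$, and let $g=1$ on $[0,1/2]$ and $g=-1$ elsewhere. Let $(X_n)$ be a sample from a random measure $F$ chosen as follows.

- With probability $6/7$, $F=P\delta_Y+(1-P)\delta_Z$. Here $P$ is uniform on $[0,1]$, and given $P$ the points $Y,Z$ are independent with densities $1+Pg$ and $1+(1-P)g$.
- With probability $1/7$, $F=\sum_{i=1}^3P_i\delta_{Y_i}$. Here $(P_1,P_2,P_3)$ is uniform on the simplex, and the $Y_i$ are i.i.d. with law $\nu$, independent of the $P_i$.

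On the event $X_1=\dots=X_n\ne X_{n+1}$, the pair $(X_1,X_{n+1})$ has sub-probability density

$$\frac67\int_0^1x^n(1-x)\Big[2\big(1+xg(y)\big)\big(1+(1-x)g(z)\big)+(1-x)\Big]dx$$

at $(y,z)$. Evaluating the beta integrals gives

$$\frac{12(n+4)}{7(n+1)(n+2)(n+3)}\Big(1+\frac{n+1}{n+4}\,g(y)\Big)\Big(1+\frac{2}{n+4}\,g(z)\Big).\tag{4}$$

A third species can arise only from the second choice of $F$, so it has law $\nu$ whatever the past. Thus (2) holds for all $n\ge1$, with base density $1+2g/(n+4)$ when $K_n=1$ and base measure $\nu$ when $K_n\ge2$. Since $X_1$ has density $1+4g/7$, formula (4) gives

$$q_1=\frac{5+2g(X_1)}{14+8g(X_1)},$$

which takes both of the values $7/22$ and $1/2$ with positive probability.

## 2. Proof of Theorem 1

The notation below and Lemmas 5 and 6 apply to any exchangeable sequence in $S$. Test functions are real, bounded and measurable, and $\alpha f$ means $\int f\,d\alpha$.

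A *shape* is a finite sequence $\boldsymbol n=(n_1,\dots,n_k)$ of positive integers. Write $k(\boldsymbol n)=k$ and $|\boldsymbol n|=\sum_j n_j$, and write $1^r$ for a string of $r$ ones. Choose a partition $\pi$ of $\{1,\dots,|\boldsymbol n|\}$ into classes of sizes $n_1,\dots,n_k$, with representatives $a_1,\dots,a_k$. Define

$$\mu_{\boldsymbol n}(\cdot)=\mathbb P\big(\Pi_{|\boldsymbol n|}=\pi,\ (X_{a_1},\dots,X_{a_k})\in\cdot\big).$$

By exchangeability this measure does not depend on the choices, and permuting $\boldsymbol n$ permutes its coordinates. Its mass is $p(\boldsymbol n)$. Considering one more observation gives

$$\mu_{\boldsymbol n}=\sum_{j=1}^k\mu_{\boldsymbol n^{j+}}+\mu_{(\boldsymbol n,1)}(\cdot\times S).\tag{5}$$

Let $F$ be the directing measure in de Finetti's theorem. Put $W_j=F\{X_j\}$, which is almost surely the limiting frequency of the class of $\Pi$ containing $j$. Let $D_k$ be the event that $X_1,\dots,X_k$ are distinct. Conditioning on $F$ gives, with $0^0=1$,

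$$\mu_{\boldsymbol n}f=\mathbb E\Big[1(D_k)f(X_1,\dots,X_k)\prod_{j=1}^kW_j^{n_j-1}\Big].\tag{6}$$

In particular, whether $p(\boldsymbol n)>0$ depends only on $k(\boldsymbol n)$ and the number of ones in $\boldsymbol n$.

Say that $(\boldsymbol m,1)$ *splits off* a probability measure $\alpha$ if $\mu_{(\boldsymbol m,1)}=\lambda\otimes\alpha$ for some finite measure $\lambda$. Say that it *splits* if this holds for some $\alpha$. A shape of probability zero splits off every $\alpha$. Otherwise $\alpha$ is unique, and we denote it by $\alpha(\boldsymbol m,1)$. The same terms apply to permutations of $(\boldsymbol m,1)$. If $\boldsymbol n$ splits and $p(\boldsymbol n)>0$, then by symmetry, under $\mu_{\boldsymbol n}/p(\boldsymbol n)$, the coordinates with $n_j=1$ are i.i.d. with law $\alpha(\boldsymbol n)$ and independent of the remaining coordinates.

Since the base measures are diffuse, rule (2) at time $n$ implies that

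$$(\boldsymbol m,1)\text{ splits off }\nu_{n,r},\quad r=(\min(m_j,d_n))_j,\quad\text{whenever }|\boldsymbol m|=n.\tag{7}$$

Conversely, (7) implies (2), with $q_n$ given by the density $d\lambda/d\mu_{\boldsymbol m}$.

Call a set of positive integers *thick* if its reciprocal sum diverges. We use two standard facts.

**(U)** A bounded holomorphic function on a half-plane $\operatorname{Re}z>c$ that vanishes on a thick set vanishes identically. This is the Blaschke condition used in the classical proof of the Müntz–Szász theorem (Rudin, 1987, Theorems 15.23 and 15.26).

**(M)** If $\alpha$ is a probability measure and $c\,\alpha\otimes\alpha=\int\beta\otimes\beta\,Q(d\beta)$ for a finite measure $Q$ on probability measures, then $\beta=\alpha$ for $Q$-almost every $\beta$. To see this, integrate $h\otimes h$ with $h=1_B-\alpha(B)$, for $B$ in a countable generating algebra.

The first lemma reduces the theorem to showing that enough shapes split off the same measure. The induction on class size in its proof is that of Hansen and Pitman (2000, Lemma 5).

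**Lemma 5.** *Let $k\ge2$ and $\mathbb P(K\ge k)>0$. Suppose there are a thick set $T'$ and a probability measure $\nu$ such that $(\boldsymbol m,1)$ splits off $\nu$ whenever $|\boldsymbol m|\in T'$ and $k(\boldsymbol m)\ge k-1$. Then, conditionally on $K\ge k$, the sequence is a species sampling sequence with base $\nu$.*

**Proof.** Fix any $\boldsymbol m$ with $l=k(\boldsymbol m)\ge k-1$, a function $f$ on $S^l$, and a function $g$ with $\nu g=0$. Define

$$\psi(z)=\mathbb E\Big[1(D_{l+1})f(X_1,\dots,X_l)g(X_{l+1})(1-W_{l+1})^z\prod_{j=1}^lW_j^{m_j-1}\Big].$$

This is bounded and holomorphic for $\operatorname{Re}z>0$. For $n>|\boldsymbol m|$, the value $\psi(n-|\boldsymbol m|)$ is the integral of $f(\tilde X_1,\dots,\tilde X_l)g(X_{n+1})$ over the event that $X_{n+1}$ is new and $\Pi_{|\boldsymbol m|}$ is a given partition whose class sizes, in order of appearance, are $\boldsymbol m$.

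If $n\in T'$, decomposing this event according to $\Pi_n$ shows that the integral is zero. So $\psi\equiv0$ by (U). As $W_{l+1}<1$ almost surely on $D_{l+1}$, letting $z\downarrow0$ gives $\mu_{(\boldsymbol m,1)}(f\otimes g)=0$.

By (5),

$$\mu_{(\boldsymbol m,t+1)}(f\otimes g)=\mu_{(\boldsymbol m,t)}(f\otimes g)-\sum_{j=1}^l\mu_{(\boldsymbol m^{j+},t)}(f\otimes g)-\mu_{(\boldsymbol m,1,t)}(f\otimes1\otimes g).$$

Induction on $t$, for all such $\boldsymbol m$ and $f$ at once, gives $\mu_{(\boldsymbol m,t)}(f\otimes g)=0$ for every $t\ge1$. By symmetry,

$$\mu_{\boldsymbol n}=p(\boldsymbol n)\,\nu^{\otimes k(\boldsymbol n)}\quad\text{whenever }k(\boldsymbol n)\ge k.$$

The measure $\mu_{(1^k)}$ is non-zero and is carried by vectors with distinct coordinates, so $\nu$ is diffuse.

Finally, let $\pi$ partition $\{1,\dots,n\}$ into $j$ classes. For $N\ge n$, summing over the values of $\Pi_N$ gives

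$$\mathbb P\big(\Pi_n=\pi,\ (\tilde X_1,\dots,\tilde X_j)\in B,\ K_N\ge k\big)=\nu^{\otimes j}(B)\,\mathbb P(\Pi_n=\pi,\ K_N\ge k).$$

Letting $N\to\infty$ proves the lemma. $\square$

The second lemma compares the measures split off by neighbouring shapes. Its proof is related to identifiability arguments for finite mixtures of product measures; see Vandermeulen and Scott (2019).

**Lemma 6.** *Let $r\ge2$, let $\boldsymbol m$ have $l\ge0$ entries, and suppose $p(\boldsymbol m,1^r)>0$. Suppose that the shapes*

$$(\boldsymbol m,1^r),\qquad \boldsymbol n'=(\boldsymbol m,2,1^{r-1}),\qquad \boldsymbol n_j=(\boldsymbol m^{j+},1^r)\ \ (1\le j\le l),\qquad \boldsymbol n_{l+1}=(\boldsymbol m,1^{r+1})$$

*all split. Put $\alpha=\alpha(\boldsymbol m,1^r)$ and $\alpha_j=\alpha(\boldsymbol n_j)$, omitting indices with $p(\boldsymbol n_j)=0$. Put $\alpha'=\alpha(\boldsymbol n')$ if $p(\boldsymbol n')>0$, and $\alpha'=\alpha$ otherwise. Let $E$ be the set of measures $\{\alpha_j\}\setminus\{\alpha,\alpha'\}$. Then $\alpha'$ and all the $\alpha_j$ equal $\alpha$ in each of the following cases:*

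- (a) *$r\ge4$;*
- (b) *$r=3$ and $E$ has at most one element;*
- (c) *$E$ is empty.*

**Proof.** Write $p,p',p_j$ for the probabilities of the shapes in question. Projecting (5) onto the last $r$ coordinates gives, for some probability measure $\gamma$,

$$p\,\alpha^{\otimes r}=\sum_jp_j\,\alpha_j^{\otimes r}+p'\sum_{i=1}^r(\alpha')^{\otimes(i-1)}\otimes\gamma\otimes(\alpha')^{\otimes(r-i)}.\tag{8}$$

Take $h$ and $f$ with $\alpha'h=0$ and $\alpha f=0$. Put $u=2$ in case (a) and $u=1$ in case (b). Integrate the product function with $h$ in the first two coordinates, $f$ in the next $u$, and $1$ in the rest. The left side and the last sum in (8) contribute nothing, so

$$\sum_{j:\,\alpha_j\in E}p_j(\alpha_jh)^2(\alpha_jf)^u=0.$$

If $\beta\in E$, we can choose $h$ and $f$ with $\beta h\ne0$ and $\beta f>0$. In both cases the sum is then positive. So $E$ is empty, and it remains to treat (c).

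Suppose $\alpha'\ne\alpha$. Then $p'>0$, and there is $h$ with $\alpha'h=0\ne\alpha h$. Integrating $h\otimes h\otimes1\otimes\dots\otimes1$ in (8) gives $p=\sum_{j:\alpha_j=\alpha}p_j$. This contradicts $p=\sum_jp_j+rp'$. Hence $\alpha'=\alpha$, and every $\alpha_j=\alpha$ because $E$ is empty. $\square$

For the rest of this section assume the hypotheses of Theorem 1. For a shape $\boldsymbol m$ with $l\ge1$ entries, define a measure on $S^{l+1}$ by

$$\sigma_{\boldsymbol m}f=\mathbb E\Big[1(D_{l+1})f(X_1,\dots,X_{l+1})\prod_{j=1}^lW_j^{m_j-1}1(W_j>0)\Big].$$

This is the part of $\mu_{(\boldsymbol m,1)}$ on which the first $l$ species are atoms of $F$. Whether it vanishes depends only on $l$. The next lemma is the only place where censoring is used.

**Lemma 7.**

(i) *The shape $(\boldsymbol m,1)$ splits if $|\boldsymbol m|\in T$ or if some $m_j\ge2$.*

(ii) *If some $m_j\ge2$ and $p(\boldsymbol m,1)>0$, then $\alpha(\boldsymbol m,1)$ depends only on $|\boldsymbol m|$, $k(\boldsymbol m)$ and the number of ones in $\boldsymbol m$.*

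(iii) *Every non-zero $\sigma_{\boldsymbol m}$ has the form $\lambda\otimes\beta$, where the probability measure $\beta$ on $S$ depends only on $|\boldsymbol m|$ and $k(\boldsymbol m)$.*

**Proof.** Fix $l\ge1$ and put

$$M(\boldsymbol s;f,g)=\mathbb E\Big[1(D_{l+1})f(X_1,\dots,X_l)g(X_{l+1})\prod_{j=1}^lW_j^{s_j}\Big].$$

Here each $s_j$ is either zero or has positive real part, and $0^{s}=0$ in the latter case. The function $M$ is bounded, and holomorphic in its non-zero arguments. By (6) it equals $\mu_{(\boldsymbol m,1)}(f\otimes g)$ when $s_j=m_j-1$ for all $j$. So $(\boldsymbol m,1)$ splits if and only if

$$\Delta(\boldsymbol s)=M(\boldsymbol s;f,g)M(\boldsymbol s;1,1)-M(\boldsymbol s;f,1)M(\boldsymbol s;1,g)$$

vanishes at that point for all $f,g$.

Fix non-negative integers $s_2,\dots,s_l$. By (7), $\Delta$ vanishes for $s_1$ in a thick set, hence for all $s_1>0$ by (U). With (7) and symmetry, this proves (i).

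Now let $l\ge2$, let $\boldsymbol e_1,\boldsymbol e_2$ be the first two unit vectors, and put

$$G(\boldsymbol s)=M(\boldsymbol s+\boldsymbol e_1;1,g)M(\boldsymbol s+\boldsymbol e_2;1,1)-M(\boldsymbol s+\boldsymbol e_2;1,g)M(\boldsymbol s+\boldsymbol e_1;1,1).$$

Fix non-negative integers $s_3,\dots,s_l$, drop them from the notation, and put $c=s_3+\dots+s_l+l+1$. Either the even or the odd members of $T$ form a thick set $T'$. Let $a,b$ be positive integers such that $a+b+c$ has the parity of $T'$.

For large $n\in T'$, the number $z=(n-a-b-c)/2$ is a positive integer. The expression $G(a+z,b+z)$ then involves two shapes $(\boldsymbol m,1)$ with $|\boldsymbol m|=n$. They differ only in their first two entries. These entries are $n/2+O(1)$, and so eventually exceed $d_n$. By (7) the two shapes split off the same measure, so $G(a+z,b+z)=0$.

These values of $z$ form a thick set. Applying (U) on $\operatorname{Re}z>-1$ gives $G(a,b)=0$. For fixed $b$ the admissible $a$ form a thick set, so a second use of (U) gives $G(a,b)=0$ for all positive integers $a,b$.

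Thus $\alpha(\boldsymbol m,1)$ is unchanged by moving a unit from one entry of $\boldsymbol m$ to another, provided both entries are at least two before and after the move. Such moves and permutations connect all shapes with the same sum, length and number of ones. This proves (ii).

Both $\Delta$ and $G$ vanish on all vectors of positive integers. Applying (U) in one coordinate at a time shows that they vanish on $(0,\infty)^l$. Take $s_j=m_j-1+\varepsilon$ and let $\varepsilon\downarrow0$, so that $M(\boldsymbol s;f,g)\to\sigma_{\boldsymbol m}(f\otimes g)$. The identity $\Delta=0$ shows that $\sigma_{\boldsymbol m}$ is a product. For $l\ge2$, the identity $G=0$ shows that $\sigma_{\boldsymbol m^{1+}}$ and $\sigma_{\boldsymbol m^{2+}}$, if non-zero, have the same last factor. With symmetry, this proves (iii). $\square$

**Proof of Theorem 1(i).** It suffices to prove the first assertion, since the second then follows from (7). There are two cases.

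*Case 1: almost surely, $F$ is either purely atomic or diffuse.*

Let $H$ be the event that $F$ is purely atomic. Suppose first that $\mathbb P(H,\,K\ge3)>0$, and work with the sequence conditioned on $H$. For this sequence the measure attached to $(\boldsymbol m,1)$ is $\sigma_{\boldsymbol m}/\mathbb P(H)$, and whether a shape has positive probability depends only on its length. By Lemma 7(iii), a shape of positive probability with sum $N$, length $k\ge2$ and an entry equal to one splits off a measure $\alpha_{N,k}$ depending only on $N$ and $k$. Put $\nu=\alpha_{3,3}$.

When Lemma 6 is applied to such a shape, $\alpha'=\alpha_j=\alpha_{N+1,k}$ for $j\le l$. So the only possible element of $E$ is $\alpha_{N+1,k+1}$. Apply Lemma 6(a) or (b) to $(1,1,1)$, and to $(N-k+1,1^{k-1})$ for $N\ge k\ge4$. For these $N$ and $k$ we get

$$\alpha_{N,k}=\alpha_{N+1,k}=\alpha_{N+1,k+1},$$

with undefined terms omitted. Hence $\alpha_{N,k}=\nu$ whenever $k\ge4$ and $\alpha_{N,k}$ is defined.

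If $\alpha_{N,3}=\nu$, then Lemma 6(c) applies to $(N-2,1,1)$ with $r=2$ and gives $\alpha_{N+1,3}=\nu$. So $\alpha_{N,3}=\nu$ for all $N\ge3$. By Lemma 5, given $H\cap\{K\ge3\}$ the sequence is a species sampling sequence with base $\nu$.

Return to the original sequence. Since $2\in T$, the shape $(1,1,1)$ splits off some $\alpha$, and

$$p(1,1,1)\,\alpha^{\otimes3}=c\,\nu^{\otimes3}+\mathbb E[F^{\otimes3};H^c].$$

Here $c>0$ if $\mathbb P(H,\,K\ge3)>0$, and otherwise the first term on the right is absent. By (M), $F=\alpha$ almost surely on $H^c$, and $\nu=\alpha$ if the first term is present. A mixture of species sampling sequences with the same base is again such a sequence, so Case 1 is complete.

*Case 2: with positive probability, $F$ has both an atom and a non-zero diffuse part.*

Now $p(t,1^r)>0$ for all $t,r\ge1$. Put $\nu=\alpha(2,1^4)$, which exists by Lemma 7(i).

*Step 1.* We show that $(\boldsymbol m,1^r)$ splits off $\nu$ whenever $\boldsymbol m$ is non-empty with all entries at least two, $r\ge1$, and $k(\boldsymbol m)+r\ge5$. We may assume that this shape has positive probability. All shapes used in this step split, by Lemma 7(i).

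If $r\ge4$, the shape can be reached from $(2,1^4)$ by first appending ones and then increasing entries other than the last four, one unit at a time. The intermediate shapes have positive probability by (5). By Lemma 6(a), no move changes the measure split off.

Next take $r=3,2,1$ in turn. Since $k(\boldsymbol m)\ge2$, Lemma 7(ii) lets us assume $\boldsymbol m=(\boldsymbol m',2)$. Apply Lemma 6 to $(\boldsymbol m',1^{r+1})$. By the cases already treated, $\alpha$ and all the $\alpha_j$ equal $\nu$. So Lemma 6(c) gives $\alpha(\boldsymbol m',2,1^r)=\nu$.

*Step 2.* We show that $(1^{n+1})$ splits off $\nu$ for $n\in T$ with $n\ge4$. Choose $N\in T$ with $N>n$, and put $\alpha=\alpha(1^{n+1})$ and $\gamma=\alpha(1^{N+1})$.

Iterating (5) expresses $\mu_{(1^{n+1})}$ as the sum of a marginal of $\mu_{(1^{N+1})}$ and marginals of measures attached to permutations of $(2,1^i)$, for $n\le i<N$. Each of the latter shapes splits off $\nu$ by Step 1, and has a one among its first two entries. So if $\nu g=0$, then for every $f$,

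$$p(1^{n+1})(\alpha g)^2\,\alpha f=p(1^{N+1})(\gamma g)^2\,\gamma f.$$

If $\alpha g\ne0$, this forces $\alpha=\gamma$, and then $p(1^{n+1})=p(1^{N+1})$. That is impossible because $p(2,1^n)>0$. Hence $\alpha=\nu$.

By Steps 1 and 2 and Lemma 5, given $K\ge5$ the sequence is a species sampling sequence with base $\nu$.

*Step 3.* Let $l=k(\boldsymbol m)\ge2$. The difference $\mu_{(\boldsymbol m,1)}-\sigma_{\boldsymbol m}$ is the contribution of the event that one of the first $l$ classes of the chosen partition has limiting frequency zero in $\Pi$. This event is determined by $\Pi$, and almost surely implies $K=\infty$. By the conclusion of Step 2,

$$\mu_{(\boldsymbol m,1)}=\sigma_{\boldsymbol m}+e(\boldsymbol m)\,\nu^{\otimes(l+1)}\tag{9}$$

for some $e(\boldsymbol m)\ge0$.

Take $\boldsymbol m=(t,1^{l-1})$ with $t\ge2$. Then $e(\boldsymbol m)>0$ by the assumption of Case 2. Suppose $\sigma_{\boldsymbol m}\ne0$, let $\beta$ be its last factor, and project (9) onto the last two coordinates. The projection of $\sigma_{\boldsymbol m}$ is a product by Lemma 7(iii), and is symmetric by (9). So it equals $c\,\beta\otimes\beta$ for some $c>0$. With $\alpha=\alpha(\boldsymbol m,1)$ we obtain

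$$p(\boldsymbol m,1)\,\alpha\otimes\alpha=c\,\beta\otimes\beta+e(\boldsymbol m)\,\nu\otimes\nu.$$

By (M), $\beta=\nu$.

Lemma 7(iii) now shows that every non-zero $\sigma_{\boldsymbol m}$ with $|\boldsymbol m|>k(\boldsymbol m)\ge2$ has last factor $\nu$. By (9), $(\boldsymbol m,1)$ splits off $\nu$ whenever $|\boldsymbol m|>k(\boldsymbol m)\ge2$. Together with Step 2, this verifies the hypothesis of Lemma 5 with $k=3$ and $T'=T\cap[4,\infty)$. $\square$

**Proof of Theorem 1(ii).** Under (a), the sequence is a species sampling sequence by (i).

Assume (b). Let $\nu_0$ be the law of $X_1$, and let $\nu_0g=0$. Then $\mu_{(n,1)}(f\otimes g)=0$ for all $n\in T$, including $n=1$. Applying (U) to $M(\cdot\,;f,g)$ with $l=1$ extends this to every $n\ge2$.

If $\mathbb P(K\ge3)>0$, let $\nu$ be the base given by (i), and integrate $g\otimes g$ in (5) for the shape $(1,1)$. This gives $p(1,1,1)(\nu g)^2=0$, so $\nu=\nu_0$. Thus, whether or not $\mathbb P(K\ge3)>0$, every shape $(\boldsymbol m,1)$ with $\boldsymbol m$ non-empty splits off $\nu_0$.

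If $\mathbb P(K\ge2)>0$, Lemma 5 shows that given $K\ge2$ the sequence is a species sampling sequence with base $\nu_0$. By subtraction, $\mathbb P(X_1\in\cdot,\,K=1)=\mathbb P(K=1)\,\nu_0$. So the whole sequence is a species sampling sequence.

Finally, the base measures in (2) are diffuse, so $p_{j,n}=\mathbb P(X_{n+1}=\tilde X_j\mid X_1,\dots,X_n)$ for $n\in T$. For a species sampling sequence this is a function of $\Pi_n$, and hence so is $q_n=1-\sum_jp_{j,n}$. $\square$

## 3. Proofs of Theorems 2 and 3

**Proof of Theorem 2.** Part (i) is the Example of Section 1. For (ii), keep $\nu$ and $g$ as in that example.

Suppose $2\notin T$. Toss a fair coin to choose between the sequence of the Example and an i.i.d. sequence with density $1+2g/5$. By (4), the shape $(1,1)$ splits off this density under both choices, so (2) holds for $n=1$. For $n\ge3$, rule (2) holds with base density

$$1+\frac{2g}{n+4}\ \text{ if }K_n=1,\qquad 1\ \text{ if }K_n=2,\qquad 1+\frac{2g}5\ \text{ if }K_n\ge3.$$

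Indeed, in each of these cases only one of the two sequences can produce the sample followed by a new value. The law of $X_1$ given $K=3$ differs from its law given $K=\infty$. So the sequence conditioned on $K\ge3$ is not a species sampling sequence.

Suppose instead that $T$ is not thick, and put $T_0=T\cup\{0\}$. We use the $L^1$ Müntz theorem (Borwein and Erdélyi, 1996): if $\Lambda$ is a set of non-negative integers with $\sum_{n\in\Lambda}1/(n+1)<\infty$, then the monomials $u^n$, $n\in\Lambda$, do not span a dense subspace of $L^1[0,1]$. Take $\Lambda=T_0\cup(T_0+1)$ and $u=1-x$. By the Hahn–Banach theorem there is a function $h$ with $|h|\le1$, not almost everywhere zero, such that

$$\int_0^1h(x)\,x(1-x)^n\,dx=0\qquad(n\in T_0).\tag{10}$$

Let $P$ be uniform on $[0,1]$, let $Y$ have density $1+h(P)g$ given $P$, and sample from $F=P\delta_Y+(1-P)\nu$. Then $K=\infty$ almost surely.

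A new value drawn from the diffuse part of $F$ has law $\nu$ independently of the past. The only other way for $X_{n+1}$ to be new is that $Y$ first appears at time $n+1$. On that event $(X_1,\dots,X_{n+1})$ has sub-probability density

$$\int_0^1x(1-x)^n\big(1+h(x)g(y_{n+1})\big)\,dx$$

at $(y_1,\dots,y_{n+1})$. By (10) this is constant for $n\in T_0$. So even rule (1), with the fixed base $\nu$, holds for all $n\in T_0$.

However, $P$ is the frequency of the only infinite class of $\Pi$, and $Y$ is the value on that class. Since $\mathbb E[g(Y)\mid P]=h(P)$ is not almost surely zero, the sequence is not a species sampling sequence with base $\nu$. No other base is possible, because $X_1$ has law $\nu$. $\square$

**Proof of Theorem 3.** As in (7), every shape $(\boldsymbol m,1)$ with $|\boldsymbol m|\ge2$ splits off the corresponding base measure. It suffices to show that all shapes with at least three ones split off a common $\nu$. This is trivial if $p(1,1,1)=0$. Otherwise put $\nu=\alpha(1,1,1)$.

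By Lemma 6(b) with $\boldsymbol m$ empty, $(1^4)$ splits off $\nu$. Up to permutation, every shape with at least four ones can be reached from $(1^4)$ by appending ones and increasing entries other than the last four. So by Lemma 6(a) all such shapes split off $\nu$.

We now show by induction on $t$ that $(\boldsymbol m,t,1^3)$ splits off $\nu$ for every $\boldsymbol m$, possibly empty. The case $t=1$ has just been treated. Assume the claim for $t$, and suppose $p(\boldsymbol m,t+1,1^3)>0$. Apply Lemma 6 to $(\boldsymbol m,t,1^3)$ with $r=3$. By the inductive hypothesis $\alpha=\nu$, and every $\alpha_j$ equals $\nu$ except possibly $\alpha(\boldsymbol m,t+1,1^3)$. Thus $E$ has at most one element, and Lemma 6(b) gives $\alpha(\boldsymbol m,t+1,1^3)=\nu$. $\square$
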